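# Forecasting with Probability Flows: Sharp Comparison with the Bayes Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability flow of a stochastic differential equation (SDE) is a deterministic dynamics with the same one-time marginals. Recent methods learn this flow, decode its trajectories, and score them against individual realizations. We ask by what factor the mean squared error of this forecast can exceed the Bayes risk, uniformly over decoders. An exact stochastic simulator loses a factor 2. We prove that the probability flow loses **at most a factor 3** for every scalar diffusion, initial law and horizon, and that 3 is optimal. The same constant holds in every dimension if the system splits into independent scalar components in some coordinates. For general systems whose flow has strain rate at most $\lambda$ in the metric of the noise, the worst factor at horizon $T$ lies **between $1+\lambda T/2$ and $3+\lambda T/2$**. Planar Ornstein–Uhlenbeck processes give the lower bound. For such Gaussian systems, another flow with the same marginals achieves the optimal factor 2 at all horizons.

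**Keywords:** Probability flows, Forecasting, Bayes risk, Total positivity, Ornstein–Uhlenbeck processes

## 1 Introduction

A stochastic physical system can be imitated by an ordinary differential equation that has the correct distribution at every time. PhiBE-Flow (Shang, Liu and Zhu, 2026) learns one such equation, the probability flow, from discretely observed trajectories. Its guarantees measure the distance to the exact probability velocity.

The experiments of that work ask more of the flow. It is started from an observed state, run in a latent space, and passed through a separately trained decoder. The output is compared with the realized future, and on video it has a smaller mean squared error than two stochastic baselines. Correct marginals do not explain this, since they do not constrain how a forecast is paired with the outcome. So we ask: *how much worse than the Bayes predictor can the exact probability flow be, when the decoder is arbitrary?*

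The contributions are:

- For scalar diffusions and their independent products, the loss is at most a factor 3, and this constant is sharp. It does not depend on the coefficients, the dimension, the horizon or the decoder.
- For general smooth systems, we determine the worst loss at a given strain rate up to an additive constant 2. It grows linearly with the horizon.
- For linear Gaussian systems, we identify the unique affine flow that attains the optimal factor 2 for all decoders at once.

## 2 Related Work

### 2.1 Probability Flows

The probability velocity is the current velocity of Nelson (1967). It is used for sampling (Song et al., 2021) and for solving Fokker–Planck equations (Boffi and Vanden-Eijnden, 2023), and Cont (2026) studies the well-posedness of its flow. Jha et al. (2026) and Shang et al. (2026) use it to model physical trajectories, and both stress that it reproduces stationary circulation. We are not aware of an earlier comparison of this forecast with the Bayes risk.

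### 2.2 Estimation under a Marginal Constraint

Sampling from the conditional law costs exactly twice the Bayes risk (Blau and Michaeli, 2018). For one fixed target, the best estimator with the correct marginal is an optimal transport of the conditional mean (Freirich, Michaeli and Meir, 2021). This gives the factor 2 for the probability flow when the state is scalar and the decoder is monotone. Ohayon, Michaeli and Elad (2024) obtain a factor at most 2 with a rectified flow started at the conditional mean. Zilberstein, Mardani and Segarra (2026) prove optimality of flow-map denoisers for Gaussian data. Each of these guarantees concerns a fixed target. In our problem, one prescribed map must serve every nonlinear observable.

### 2.3 Products of Contractions

A product $Q$ of $N$ orthogonal projections satisfies $\|g-Qg\|^2\le N(\|g\|^2-\|Qg\|^2)$; see Combettes and Yamada (2015). We show that $N$ can be replaced by 2 when the projections average over intervals. The proof uses a discrete form of the inequality of Kato (1972). We pass to diffusions through total positivity (Whitney, 1952; Loewner, 1955; Karlin and McGregor, 1959). Our tensorization step adapts a numerical-radius argument of Holbrook (1969), and the energy identities in Appendix A.4 are the usual ones for time-dependent symmetric forms (Lions, 1961).

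## 3 Method

### 3.1 Problem Setting

Let $X$ be a nonexplosive solution in $\mathbb R^d$ of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0\sim\mu_0,$$
with locally Lipschitz coefficients. Write $\Sigma=\sigma\sigma^\top$. Let $L$ be the generator, $P_t$ the semigroup, and $\mu_t=\rho_t\,dx$ the law of $X_t$. The probability velocity is
$$v=b-\tfrac12\Sigma\nabla\log\rho_t-\tfrac12\nabla\cdot\Sigma .$$
We assume that it generates a continuous family of homeomorphisms $\Phi_t$ with $(\Phi_t)_\#\mu_0=\mu_t$. For test functions $\phi,\psi$,
$$\int (L\phi-v\cdot\nabla\phi)\,\psi\,d\mu_t=-\frac12\int\nabla\phi^\top\Sigma\nabla\psi\,d\mu_t. \tag{1}$$
This identity determines $v$ without reference to coordinates. Hence the flow commutes with smooth changes of variables.

### 3.2 The Forecast Ratio

A *forecast map* is a measurable bijection $\Psi$ with $\Psi_\#\mu_0=\mu_T$. For a decoder $f\in L^2(\mu_T)$, its risk and the Bayes risk are
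$$\mathcal R_\Psi(f)=\mathbb E|f(\Psi(X_0))-f(X_T)|^2,\qquad \mathcal R_*(f)=\mathbb E|P_Tf(X_0)-f(X_T)|^2.$$
The *forecast ratio* $\kappa(\Psi)$ is the least constant such that $\mathcal R_\Psi(f)\le\kappa(\Psi)\mathcal R_*(f)$ for all $f$. Summing over components shows that real, complex and vector-valued decoders give the same constant.

An exact simulator has risk $2\mathcal R_*(f)$. If the transition laws have densities with respect to $\mu_T$, then
$$\kappa(\Psi)\ge2\quad\text{for every forecast map }\Psi. \tag{2}$$
To see this, let $f_n$ be independent symmetric signs on the atomless space $(\mathbb R^d,\mu_T)$. They tend to zero weak-$*$, so $P_Tf_n\to0$ pointwise. Thus $\mathcal R_*(f_n)\to1$ and $\mathcal R_\Psi(f_n)\to2$.

### 3.3 Operator Formulation

Define a contraction on $L^2(\mu_0)$ by $Qg=P_T(g\circ\Psi^{-1})$. For $g=f\circ\Psi$, orthogonality of conditional expectation gives
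$$\mathcal R_*(f)=\|g\|^2-\|Qg\|^2,\qquad \mathcal R_\Psi(f)-\mathcal R_*(f)=\|g-Qg\|^2. \tag{3}$$
We call the second quantity the *excess risk*. Our main tool is the inequality
$$\bigl|\langle g-Qg,Qg\rangle\bigr|\le\tfrac12\bigl(\|g\|^2-\|Qg\|^2\bigr)\quad\text{for all complex }g. \tag{4}$$
It implies $\kappa(\Psi)\le3$, because
$$\|g-Qg\|^2=\|g\|^2-\|Qg\|^2-2\operatorname{Re}\langle g-Qg,Qg\rangle.$$
This implication uses only the real part. Controlling the modulus is what allows (4) to pass to tensor products.

## 4 Theoretical Guarantees

### 4.1 Separable Systems

A matrix is *totally nonnegative* if all its minors are nonnegative.

**Lemma 1 (One dimension).** *Every totally nonnegative doubly stochastic matrix satisfies (4). So does the operator $Q$ associated with $\Phi_T$ when $d=1$.*

In particular, every such matrix $A$ satisfies $\|3A-I\|_{\mathrm{op}}\le2$, whatever its size.

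**Lemma 2 (Tensorization).** *If $Q_1$ and $Q_2$ satisfy (4), then so does $Q_1\otimes Q_2$.*

Call the system *separable* if, after a smooth change of variables, it consists of independent blocks, each of which is a system as in Section 3.1 that is either scalar or stationary and reversible. Independence includes the initial values.

**Theorem 1 (The factor three).** *Every separable system satisfies*
$$\kappa(\Phi_T)\le3\qquad\text{for all }T>0.$$
*No smaller constant is valid, even for Brownian motion in $d=1$.*

The upper bound is proved in Appendices A.2 and A.3, and sharpness is Proposition 1 below.

**Remark.** The separating coordinates need not be known, and the decoder may mix all of them. In $d=1$, every flow with the correct marginals is the increasing transport, so no other velocity field improves the constant.

### 4.2 General Systems

Define the strain of the flow relative to the noise by
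$$\Theta=(\nabla v)\Sigma+\Sigma(\nabla v)^\top-(v\cdot\nabla)\Sigma,\qquad(\nabla v)_{ij}=\partial_jv_i.$$
We say that the *strain rate is at most $\lambda$* if $-2\lambda\Sigma\preceq\Theta\preceq2\lambda\Sigma$ on $\mathbb R^d\times[0,T]$. For constant isotropic noise, any Lipschitz constant of $v$ is an admissible $\lambda$.

**Theorem 2 (Sharp linear growth).** *Under the regularity conditions of Appendix A.1, if the strain rate is at most $\lambda$, then*
$$\kappa(\Phi_T)\le\min\Bigl\{1+\cosh(\lambda T),\ 3+\frac{\lambda T}{2}\Bigr\}.$$
*For all $\lambda,T>0$, the supremum of $\kappa(\Phi_T)$ over such systems is at least $1+\lambda T/2$, already in $d=2$.*

The upper bound is proved in Appendix A.4, and the lower bound follows from Proposition 2. The bound is linear in $T$ even if nearby trajectories separate exponentially.

**Remark.** For a stationary reversible system, $v=0$ and $\kappa(\Phi_T)\le2$. The forecast never moves, yet for every decoder it does at least as well as the exact simulator. An advantage in mean squared error over a stochastic baseline therefore does not by itself show that motion has been learned.

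### 4.3 An Optimal Flow for Linear Systems

Consider an Ornstein–Uhlenbeck (OU) process $dX_t=\Gamma(X_t-m)\,dt+\sigma\,dB_t$ with $\Sigma\succ0$ and a nondegenerate Gaussian initial law. Write $\mu_t=\mathcal N(m_t,C_t)$ and set
$$K_t=C_t^{-1/2}e^{t\Gamma}C_0^{1/2},\qquad O_t=K_t(K_t^\top K_t)^{-1/2}.$$
The *polar flow* is
$$\Psi_t(x)=m_t+C_t^{1/2}O_tC_0^{-1/2}(x-m_0).$$
It is a smooth family of invertible affine maps that starts at the identity and has marginals $\mu_t$.

**Theorem 3 (Polar flow).** *For every $T>0$, $\kappa(\Psi_T)=2$. Every other affine forecast map has ratio strictly larger than 2.*

The proof is in Appendix A.5. For fixed $T$, the map $\Psi_T$ is the Gaussian estimator of Freirich et al. (2021) for the whitened state. Theorem 3 adds that this choice, and no other affine one, serves all nonlinear decoders. At an observation time, $\Psi_T$ depends only on the first two moments of $(X_0,X_T)$.

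## 5 Examples

The following examples establish sharpness and show that both kinds of independence in Theorem 1 are needed. The calculations are in Appendix B.

### 5.1 Brownian Motion from Two Clusters

**Proposition 1.** *For scalar Brownian motion started from a mixture of two Gaussians, $\kappa(\Phi_T)$ can be arbitrarily close to 3.*

The flow compresses the tail of a light cluster into a thin layer at the edge of a heavy one. The unfavorable decoder distinguishes that layer from both clusters.

### 5.2 Ornstein–Uhlenbeck Processes

**Non-reversible case.** Consider the stationary solution of
$$dY=-\varepsilon Y\,dt+dB^1,\qquad dZ=-aZ\,dt+dB^2,\qquad d\langle B^1,B^2\rangle=r\,dt, \tag{5}$$
where $\varepsilon,a>0$ and $0<r<1$.

**Proposition 2 (Correlated noise).** *As $\varepsilon\downarrow0$, the least admissible strain rate of (5) tends to $ra/(2\sqrt{1-r^2})$. For $f(y,z)=y$,*
$$\liminf_{\varepsilon\downarrow0}\frac{\mathcal R_{\Phi_T}(f)}{\mathcal R_*(f)}\ge1+\frac{r^2aT}{2}.$$

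Taking $r=1/\sqrt2$ and $a\uparrow2\lambda$ gives the lower bound in Theorem 2. Taking $a\to\infty$ shows that any fixed positive correlation allows an unbounded loss. The flow moves the slow variable at a speed set by $Z_0$, although the true system quickly forgets $Z_0$. By Theorem 3, a different velocity avoids this loss.

In the eigenbasis of its drift, the non-reversible benchmark of Shang et al. is (5) with $(\varepsilon,a,r)=(1,3,1/3)$. Started in equilibrium, it has $\lambda=\sqrt{3/88}$, so $\kappa(\Phi_1)<2.02$.

**Reversible case.** Away from equilibrium, reversibility does not give a universal constant.

**Proposition 3 (Correlated initial values).** *Among OU processes in $\mathbb R^d$ with diagonal stable drift, diagonal noise and Gaussian initial law, the supremum of $\kappa(\Phi_1)$ is at least $d+1$.*

## 6 Conclusion

For separable systems, the probability flow forecasts every observable within a sharp factor 3 of the Bayes risk. For coupled systems the worst factor is $\lambda T/2+O(1)$. In the linear Gaussian case, a different flow with the same marginals reduces it to 2.

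**Limitations and Future Work.** The results concern the exact flow. For a learned map within $\delta$ of $\Phi_T$ in $L^2(\mu_0)$ and an $\ell$-Lipschitz decoder, the root mean squared error increases by at most $\ell\delta$. With degenerate noise, as in a stochastic pendulum, the strain rate is typically infinite and Theorem 2 gives no information. We also leave open a nonlinear analogue of the polar flow.

## Appendix A. Assumptions and Proofs

### A.1 Regularity Conditions and Cited Results

**Conditions for Theorem 2.** The density $\rho$ is smooth and positive on $\mathbb R^d\times[0,T]$. The fields $b,\sigma,v$ are smooth, and their spatial derivatives of every positive order are bounded there. The law $\mu_0$ has all moments. OU processes with nondegenerate Gaussian initial laws satisfy these conditions.

For $f\in C_c^\infty$, the function $P_sf$ is then smooth, has bounded spatial derivatives for $s\le T$, and solves $\partial_sP_sf=LP_sf$ (Kunita, 1990). All integrands in Appendix A.4 therefore have polynomial growth. This justifies differentiation under the integral and, with a cutoff, the use of (1).

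**Total positivity.** We use two classical facts.

**(T1)** (Karlin and McGregor, 1959.) For a scalar diffusion as in Section 3.1, points $x_1<\dots<x_k$ and disjoint intervals $I_1<\dots<I_k$, one has $\det[P_T(x_i,I_j)]\ge0$.

**(T2)** (Whitney, 1952; Loewner, 1955.) Every square totally nonnegative matrix is a limit of invertible totally nonnegative matrices. Every invertible one is a product of positive diagonal matrices and matrices $I+c\,e_ie_{i\pm1}^\top$ with $c\ge0$.

### A.2 Proof of Lemma 1

**Step 1: Heat flow on a path.** Fix weights $m_1,\dots,m_n>0$ and let $\langle u,w\rangle=\sum_i m_iu_i\bar w_i$. Define
$$(\nabla u)_i=u_{i+1}-u_i\quad(i<n),\qquad(\operatorname{div}j)_i=\frac{j_i-j_{i-1}}{m_i},\qquad j_0=j_n=0.$$
Then $\langle\operatorname{div}j,w\rangle=-\sum_ij_i\overline{(\nabla w)_i}$.

Let $u(s)\in\mathbb C^n$ solve $\dot u=\operatorname{div}(a\nabla u)$ on $[0,\tau]$, with piecewise constant $a_i(s)\ge0$. Put $p=\nabla u$. With out-of-range terms omitted,
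$$\dot p_i=\frac{a_{i+1}p_{i+1}}{m_{i+1}}+\frac{a_{i-1}p_{i-1}}{m_i}-\Bigl(\frac1{m_i}+\frac1{m_{i+1}}\Bigr)a_ip_i.$$
The off-diagonal coefficients are nonnegative. Hence, coordinatewise and for almost every $s$,
$$\frac{d}{ds}|p|\le\nabla\operatorname{div}(a|p|).$$

Choose a real vector $w(\tau)$ with $\nabla w(\tau)=|p(\tau)|$, and define $w(s)$ for $s<\tau$ by
$$\dot w=\operatorname{div}(a|p|).$$
Then $\nabla w-|p|$ is nondecreasing in $s$ and vanishes at $\tau$. Therefore $\nabla w\le|p|$ on $[0,\tau]$, and
$$
\begin{aligned}
|\langle u(0)-u(\tau),u(\tau)\rangle|
&=\Bigl|\int_0^\tau\sum_ia_i(s)p_i(s)\overline{p_i(\tau)}\,ds\Bigr|\\
&\le\int_0^\tau\sum_ia_i(s)|p_i(s)|\,(\nabla w(\tau))_i\,ds\\
&=\langle w(0)-w(\tau),w(\tau)\rangle\\
&\le\tfrac12\bigl(\|w(0)\|^2-\|w(\tau)\|^2\bigr)\\
&=\int_0^\tau\sum_ia_i(s)|p_i(s)|\,(\nabla w(s))_i\,ds\\
&\le\int_0^\tau\sum_ia_i|p_i|^2\,ds
=\tfrac12\bigl(\|u(0)\|^2-\|u(\tau)\|^2\bigr).
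\end{aligned}
$$

**Step 2: Interval averages.** Let $E_J$ act on $L^2(0,1)$ by replacing a function on the interval $J$ by its mean over $J$. Given a step function $g$ and intervals $J_1,\dots,J_N$, take a common refining partition, with cell lengths $m_i$. The heat flow with $a_i=1$ on the edges inside $J_k$, and $a_i=0$ elsewhere, converges to $E_{J_k}$ as its duration grows. Concatenating these flows and applying Step 1 gives
$$|\langle g-h,h\rangle|\le\tfrac12(\|g\|^2-\|h\|^2),\qquad h=E_{J_1}\cdots E_{J_N}g. \tag{6}$$

**Step 3: Matrices.** First let $A$ be invertible, totally nonnegative and row-stochastic. Factor $A=A_1\cdots A_N$ by (T2). The vectors $c_k=A_{k+1}\cdots A_N\mathbf 1$ are positive, and $c_0=c_N=\mathbf 1$. Replace $A_k$ by $\operatorname{diag}(c_{k-1})^{-1}A_k\operatorname{diag}(c_k)$. The product is unchanged, and each factor is now stochastic. After discarding identity factors, each $A_k$ differs from $I$ in one row $i$, which equals $(1-\theta)e_i^\top+\theta e_{i\pm1}^\top$ with $0<\theta<1$.

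Let $m^0$ be the uniform probability row vector and $m^k=m^{k-1}A_k$. For $z\in\mathbb C^n$, let $\iota_kz$ be the step function with values $z_1,\dots,z_n$ on consecutive intervals of lengths $m^k_1,\dots,m^k_n$. Passing from level $k-1$ to level $k$ moves one endpoint, and transfers a fraction $\theta$ of cell $i$ to its neighbor. If $J_k$ is cell $i$ at level $k-1$, it follows that
$$\iota_{k-1}A_k=E_{J_k}\iota_k .$$
Thus (6) holds with $g=\iota_Nz$ and $h=\iota_0Az$.

The map $\iota_N$ depends only on $m^0A$, and does so continuously. Approximate a totally nonnegative doubly stochastic matrix by invertible totally nonnegative matrices, and normalize their rows. In the limit $\iota_N=\iota_0$, which proves (4) for matrices.

**Step 4: Diffusions.** Let $F_t$ be the distribution function of $\mu_t$. Since $\Phi_T$ is increasing, $F_T\circ\Phi_T=F_0$. Identifying $L^2(\mu_0)$ with $L^2(0,1)$ through $F_0$, we have
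$$Qg(x)=\mathbb E[g(F_T(X_T))\mid F_0(X_0)=x].$$
Let $\Pi_n$ project onto functions constant on $n$ equal intervals $I_1,\dots,I_n$. On these functions, $\Pi_nQ$ is the doubly stochastic matrix
$$A_{ij}=n\,\mathbb P\bigl(F_0(X_0)\in I_i,\ F_T(X_T)\in I_j\bigr).$$
By multilinearity, each minor of $A$ is an average of determinants of the form in (T1). So $A$ is totally nonnegative. Apply Step 3 to $\Pi_ng$ and let $n\to\infty$. Since $\Pi_ng\to g$ and $\Pi_nQ\Pi_ng\to Qg$, inequality (4) follows. ∎

### A.3 Proofs of Lemma 2 and the Upper Bound in Theorem 1

Put $V(Q)=Q^*(I-Q)$ and $D(Q)=\frac12(I-Q^*Q)$. Inequality (4) says that
$$\operatorname{Re}(zV(Q))\preceq D(Q)\quad\text{whenever }|z|=1,$$
where $\operatorname{Re}$ denotes the Hermitian part. It also forces $\|Q\|\le1$.

By the spectral theorem, $\operatorname{Re}(V(Q_1)\otimes U)\preceq D(Q_1)\otimes I$ for every unitary $U$. Every contraction is a compression of a unitary (Halmos, 1950), so the same holds with $zQ_2^*$ in place of $U$. Moreover,
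$$V(Q_1\otimes Q_2)=V(Q_1)\otimes Q_2^*+Q_1^*Q_1\otimes V(Q_2).$$
Consequently,
$$\operatorname{Re}\bigl(zV(Q_1\otimes Q_2)\bigr)\preceq D(Q_1)\otimes I+Q_1^*Q_1\otimes D(Q_2)=D(Q_1\otimes Q_2).$$
This proves Lemma 2.

For Theorem 1, work in the separating coordinates. The density factorizes, so the flow acts blockwise and $Q$ is the tensor product of the block operators. Scalar blocks satisfy (4) by Lemma 1. A stationary reversible block has $v=0$ and $0\preceq Q=P_T\preceq I$. It satisfies (4) because $0\le x(1-x)\le\frac12(1-x^2)$ on $[0,1]$. Lemma 2 now gives (4) for the whole system, and hence $\kappa(\Phi_T)\le3$. ∎

### A.4 Proof of the Upper Bound in Theorem 2

**Step 1: Moving coordinates.** By density, take a real $f\in C_c^\infty$. Set
$$u_s=(P_sf)\circ\Phi_{T-s},\qquad J_s=\nabla\Phi_{T-s},\qquad G_s=J_s^{-1}\Sigma(\Phi_{T-s})J_s^{-\top},$$
and let $\mathcal E_s(\phi,\psi)=\frac12\int\nabla\phi^\top G_s\nabla\psi\,d\mu_0$. Equation (1) and a change of variables give, in $L^2(\mu_0)$,
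$$\langle\dot u_s,\psi\rangle=-\mathcal E_s(u_s,\psi). \tag{7}$$
Differentiation gives $\partial_sG_s=J_s^{-1}\Theta J_s^{-\top}$, with $\Theta$ evaluated along the flow. Thus
$$-2\lambda G_s\preceq\partial_sG_s\preceq2\lambda G_s. \tag{8}$$
Write $e(s)=\mathcal E_s(u_s,u_s)$. Taking $\psi=u_s$ and $\psi=\dot u_s$ in (7) yields
$$\mathcal D(s,s'):=\|u_s\|^2-\|u_{s'}\|^2=2\int_s^{s'}e,\qquad e'\le2\lambda e-2\|\dot u\|^2. \tag{9}$$
By (3), the Bayes risk is $\mathcal D(0,T)$ and the excess risk is $\|u_0-u_T\|^2$.

**Step 2: Short horizons.** Fix $\tau\le T$. By (8), any two matrices $G_s,G_{s'}$ with $s,s'\le\tau$ agree within a factor $e^{\pm2\lambda\tau}$. Diagonalizing the two quadratic forms simultaneously at each point, and then using Cauchy–Schwarz, gives
$$|(\mathcal E_s-\mathcal E_{s'})(\phi,\psi)|\le2\sinh(\lambda\tau)\sqrt{\mathcal E_s(\phi,\phi)\,\mathcal E_{s'}(\psi,\psi)}.$$
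By (7),
$$\frac d{ds}\langle u_s,u_{\tau-s}\rangle=(\mathcal E_{\tau-s}-\mathcal E_s)(u_s,u_{\tau-s}).$$
Let $\mathcal D_1=\mathcal D(0,\tau/2)$ and $\mathcal D_2=\mathcal D(\tau/2,\tau)$. Integrating over $[0,\tau/2]$ gives
$$\|u_{\tau/2}\|^2-\langle u_0,u_\tau\rangle\le\sinh(\lambda\tau)\sqrt{\mathcal D_1\mathcal D_2}.$$
Therefore
$$\|u_0-u_\tau\|^2\le\mathcal D_1-\mathcal D_2+2\sinh(\lambda\tau)\sqrt{\mathcal D_1\mathcal D_2}\le\cosh(\lambda\tau)\,\mathcal D(0,\tau). \tag{10}$$
The last step is Cauchy–Schwarz, since $(\mathcal D_1-\mathcal D_2)^2+4\mathcal D_1\mathcal D_2=\mathcal D(0,\tau)^2$. Taking $\tau=T$ proves the first bound. It also proves the second when $\lambda T\le\log2$.

**Step 3: Long horizons.** Suppose that $\tau:=(\log2)/\lambda<T$. Put $\mathcal D'=\mathcal D(0,\tau)$ and $\mathcal D''=\mathcal D(\tau,T)$. By (10), $\|u_0-u_\tau\|^2\le\frac54\mathcal D'$.

Define a continuous weight by $\omega(0)=0$ and
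$$\omega'+2\lambda\omega=\begin{cases}1/3,&s<\tau,\\1,&s>\tau.\end{cases}$$
Then $\omega(\tau)=1/(8\lambda)$ and $\omega(T)\le1/(2\lambda)$, so
$$\int_\tau^T\frac{ds}{\omega}=\log\frac{\omega(T)}{\omega(\tau)}+2\lambda(T-\tau)\le2\lambda T.$$
By (9), $(\omega e)'\le(\omega'+2\lambda\omega)e-2\omega\|\dot u\|^2$. Integration gives
$$\int_0^T\omega\|\dot u\|^2\,ds\le\tfrac14\bigl(\tfrac13\mathcal D'+\mathcal D''\bigr).$$
By Cauchy–Schwarz, $\|u_\tau-u_T\|^2\le\frac{\lambda T}2(\frac13\mathcal D'+\mathcal D'')$. Combining the two time intervals,
$$
\begin{aligned}
\|u_0-u_T\|&\le\sqrt{\tfrac{15}8}\sqrt{\tfrac23\mathcal D'}+\sqrt{\tfrac{\lambda T}2}\sqrt{\tfrac13\mathcal D'+\mathcal D''}\\
&\le\sqrt{\bigl(\tfrac{15}8+\tfrac{\lambda T}2\bigr)\mathcal D(0,T)}.
\end{aligned}
$$
Hence $\kappa(\Phi_T)\le\frac{23}8+\frac{\lambda T}2\le3+\frac{\lambda T}2$. ∎

### A.5 Proof of Theorem 3

Let $\xi_t=C_t^{-1/2}(X_t-m_t)$, so that $\mathbb E[\xi_T\mid\xi_0]=K_T\xi_0$. In these coordinates, the affine forecast maps are exactly the orthogonal matrices $O$. With $M=O^\top K_T$ and a standard Gaussian vector $W$,
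$$Qg(\xi)=\mathbb E\,g\bigl(M\xi+(I-MM^\top)^{1/2}W\bigr).$$
Under the Hermite decomposition, $Q$ acts on symmetric tensors of degree $n$ as $(M^\top)^{\otimes n}$ (Janson, 1997, Chapter 4).

If $O=O_T$, then $0\prec M\preceq I$, so $0\preceq Q\preceq I$. Thus $(I-Q)^2\preceq I-Q^2$, and (3) gives $\kappa\le2$. Equality follows from (2).

If $O\ne O_T$, uniqueness of the polar decomposition of the invertible matrix $K_T$ shows that $M$ is not symmetric positive semidefinite. Some complex unit vector $\zeta$ therefore has $z=\langle M^\top\zeta,\zeta\rangle\notin[0,\infty)$. Choose $n$ with $\operatorname{Re}z^n<0$, and let $g$ be the unit vector corresponding to $\zeta^{\otimes n}$. By (3), its risk is $2-2\operatorname{Re}z^n>2$, while its Bayes risk is at most 1. ∎

## Appendix B. Calculations for the Examples

### B.1 Proof of Proposition 1

Multiplying $\mu_0$ by a constant does not change a ratio of risks, so we use unnormalized measures. Let $W$ be standard normal. Fix $\varepsilon\in(0,1)$ and choose $y$ with $\mathbb P(W>y)=\varepsilon$. For large $R$, put $y'=y+R^{-1/2}$ and define $M$ by
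$$M\,\mathbb P(R+W\le y')=\mathbb P(W>y').$$
Take $\mu_0=\mathcal N(0,\eta)+M\mathcal N(R,\eta)$ and $T=1-\eta$. Then $\mu_T=\mathcal N(0,1)+M\mathcal N(R,1)$ and $\mu_T((-\infty,y'])=1$. Use the decoder
$$f=2\cdot\mathbf 1_{(y,y']}+\mathbf 1_{(y',\infty)}.$$

First let $\eta\downarrow0$. The Bayes risk tends to
$$\operatorname{Var}f(W)+M\operatorname{Var}f(R+W)\le\mathbb Ef(W)^2+\mathbb P(W>y'),$$
where we bounded the second variance by $\mathbb E(f(R+W)-1)^2$. The set $\Phi_T^{-1}((y,y'])$ lies in the leftmost unit of mass of $\mu_0$, which concentrates at 0. Since $f\circ\Phi_T=2$ on this set, the lower limit of the excess risk is at least
$$\mu_T((y,y'])\,\bigl(2-\mathbb Ef(W)\bigr)^2.$$

Now let $R\to\infty$. Both $\mathbb Ef(W)$ and $\mathbb Ef(W)^2$ tend to $\varepsilon$. Comparing shifted Gaussian densities gives
$$M\,\mathbb P(R+W\le y)\le e^{-(R-y')/\sqrt R}\,\mathbb P(W>y')\to0.$$
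Hence $\mu_T((y,y'])=\varepsilon-M\,\mathbb P(R+W\le y)\to\varepsilon$. The lower limit of the ratio is at least
$$1+\frac{\varepsilon(2-\varepsilon)^2}{2\varepsilon},$$
which tends to 3 as $\varepsilon\downarrow0$. ∎

### B.2 Proof of Proposition 2

The drift matrix, noise covariance and stationary covariance of (5) are
$$\Gamma=-\begin{pmatrix}\varepsilon&0\\0&a\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1&r\\r&1\end{pmatrix},\qquad C=\begin{pmatrix}\frac1{2\varepsilon}&\frac r{a+\varepsilon}\\\frac r{a+\varepsilon}&\frac1{2a}\end{pmatrix}.$$
The velocity is $v(x)=\mathscr Bx$ with $\mathscr B=\Gamma+\frac12\Sigma C^{-1}$. As $\varepsilon\downarrow0$,
$$C^{-1}\to\begin{pmatrix}0&0\\0&2a\end{pmatrix},\qquad\mathscr B\to\begin{pmatrix}0&ra\\0&0\end{pmatrix},\qquad\Theta\to ra\begin{pmatrix}2r&1\\1&0\end{pmatrix}.$$
The limit of $\Sigma^{-1}\Theta$ has trace zero and determinant $-r^2a^2/(1-r^2)$. Its eigenvalues are $\pm ra/\sqrt{1-r^2}$, which gives the strain rate.

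For $f(y,z)=y$, the Bayes risk is $(1-e^{-2\varepsilon T})/(2\varepsilon)\to T$. The excess risk is the variance of $e_1^\top(e^{T\mathscr B}-e^{T\Gamma})X_0$. The coefficient of $Z_0$ in this linear form tends to $raT$, and $\operatorname{Var}(Z_0\mid Y_0)=1/(C^{-1})_{22}\to1/(2a)$. Conditioning on $Y_0$ shows that the lower limit of the excess risk is at least $r^2aT^2/2$. ∎

### B.3 Proof of Proposition 3

Let $dX^k=-\gamma_kX^k\,dt+\sqrt{2\gamma_k}\,dB^k$, and set $Y^k_t=e^{-\gamma_k(1-t)}X^k_t$. Then $Y$ is a martingale with $Y_1=X_1$. If $Y_0\sim\mathcal N(0,M)$, the covariance of $Y_t$ is $M+D_t$, where
$$D_t=\operatorname{diag}(q_k(t)),\qquad q_k(t)=e^{-2\gamma_k(1-t)}-e^{-2\gamma_k}.$$
In these variables the probability flow is $\dot y=\frac12\dot D_t(M+D_t)^{-1}y$. For $f(x)=\sum_kx_k$, the Bayes risk is at most $d$. The excess risk is the second moment of $\sum_k(y_k(1)-y_k(0))$.

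Fix a vector $w$ with positive entries, take $M=(ww^\top+\delta I)^{-1}$, and let $\delta\downarrow0$. The flow converges to that of
$$\dot y=\frac{w\cdot y}{2h_t^2}\,\dot D_tw,\qquad h_t^2=1+\sum_jw_j^2q_j(t).$$
The solution started at $y_*=w/|w|^2$ satisfies $w\cdot y(t)=h_t$. Its $k$th coordinate therefore moves by
$$I_k=\int_0^1\frac{w_k\dot q_k(t)}{2h_t}\,dt.$$
Since $M\succeq\frac{|w|^2}{|w|^2+\delta}\,y_*y_*^\top$, the lower limit of the excess risk is at least $(\sum_kI_k)^2$.

Take $\gamma_k=n^k$ and let $n\to\infty$. At the time when $q_k=q\in(0,1)$, we have $q_j\to1$ for $j<k$ and $q_j\to0$ for $j>k$. Put $s_k^2=1+\sum_{j\le k}w_j^2$. Dominated convergence gives
$$I_k\to\int_0^1\frac{w_k\,dq}{2\sqrt{s_{k-1}^2+w_k^2q}}=\frac{s_k-s_{k-1}}{w_k}.$$
Finally, take $w_k=m^k$ and let $m\to\infty$. Each of these limits tends to 1, so the supremum of the ratio is at least $1+d^2/d=d+1$. ∎
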